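\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\od{\stackrel{\mathrm{def}}{=}}
\def\RR{\mathbb{R}}
\def\supp{\operatorname{supp}}

\begin{document}

\begin{center}
{\large\bf A short proof of the antichain property\\ for symmetric threshold-linear networks}
\medskip

{\small Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
A threshold-linear network stores memory patterns as the supports of its stable fixed points. Curto and Morrison proved, using distance geometry, that in a symmetric network these supports form an {\it antichain}: no stored pattern contains another. Here we give a self-contained proof in two short steps. First, each stable fixed point is a strict local minimum of the network's standard quadratic energy. Second, on the line through two stable fixed points with nested supports, the energy is a parabola whose vertex is one of the points, so the other cannot be a local minimum. The argument uses no linearization, eigenvalues, or fixed point conditions, and it allows arbitrary self-connections and external drives. As an application, we recover the correspondence between stable fixed points and maximal cliques in networks with binary synapses.
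\end{abstract}

{\footnotesize \tableofcontents}

\section{Introduction}

This note concerns the stable fixed points of a recurrent network of $n$ threshold-linear neurons. The firing rates $x_1,\ldots,x_n \geq 0$ evolve according to
\begin{equation}\label{eq:network}
\dfrac{dx_i}{dt} = -x_i + \left[\sum_{j=1}^n W_{ij}x_j+b_i\right]_+, \quad i \in [n],
\end{equation}
where $[n]=\{1,\ldots,n\}$ and $[u]_+=\max\{u,0\}$. The real $n\times n$ matrix $W$ holds the connection strengths, and $b\in\RR^n$ is a constant external drive.

Such a network may have many stable fixed points, and the set of neurons active at each one is viewed as a stored pattern \cite{HSS}. For pattern completion, it is desirable that a fragment of a stored pattern never be a stored pattern itself. Curto and Morrison \cite{CM} showed that this is automatic when $W$ is symmetric with zero diagonal and all neurons receive the same drive. Our purpose is to give an elementary proof of their theorem.

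We state the results, Theorems~\ref{thm:antichain} and~\ref{thm:cliques}, later in this section. Section~\ref{sec:prelim} fixes notation and describes earlier work. In Section~\ref{sec:energy} we prove the one lemma that is needed, and in Section~\ref{sec:proofs} we deduce both theorems from it.

\subsection{Stable fixed points and their supports}

A {\it fixed point} of~\eqref{eq:network} is a point $x^*$ of the orthant $\RR^n_{\geq 0}$ at which the right-hand side vanishes. Its {\it support} is the set of active neurons,
$$\supp(x^*) \od \{i\in[n] \mid x_i^*>0\}.$$
As in \cite{CM}, a {\it stable} fixed point is a fixed point attractor, that is, an asymptotically stable equilibrium. The only consequence of stability we use is that every trajectory starting in $\RR^n_{\geq 0}$ sufficiently close to $x^*$ converges to $x^*$.

\subsection{Summary of main results}

The main theorem of Curto and Morrison \cite[Theorem 1.1]{CM} is the case $W_{ii}=0$, $b_i=\theta$ of the following statement.

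\begin{theorem}[Antichain property]\label{thm:antichain}
Let $W$ be symmetric and let $b\in\RR^n$. If $x^*$ and $y^*$ are stable fixed points of~\eqref{eq:network} with $\supp(x^*)\subseteq\supp(y^*)$, then $x^*=y^*$. In particular, a proper subset or proper superset of the support of one stable fixed point is never the support of another.
\end{theorem}

\noindent The entire proof consists of Lemma~\ref{lemma:energy} and one paragraph in Section~\ref{sec:proofs}. It relies only on calculus, and it needs no separate treatment of small supports or degenerate networks.

Sperner's theorem \cite{Sperner} says that a family of subsets of $[n]$, none containing another, has at most $\binom{n}{\lfloor n/2\rfloor}$ members. The bound of \cite[Corollary 1.2]{CM} therefore holds in the same generality.

\begin{corollary}
For symmetric $W$ and any $b$, the number of stable fixed points of~\eqref{eq:network} is at most $\binom{n}{\lfloor n/2\rfloor}$.
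\end{corollary}

The same method gives the second main result of Curto and Morrison \cite[Theorem 1.3]{CM}, on networks with binary synapses. For a simple graph $G$ on $[n]$ and parameters $0<\varepsilon<1$ and $\delta>0$, define $W(G,\varepsilon,\delta)$ by
$$
W_{ij}=\begin{cases} 0 & \text{if } i=j,\\ -1+\varepsilon & \text{if $i$ and $j$ are adjacent},\\ -1-\delta & \text{otherwise.}\end{cases}
$$
A {\it clique} is a set of pairwise adjacent vertices, and it is {\it maximal} if no vertex can be added to it.

\begin{theorem}\label{thm:cliques}
Let $W=W(G,\varepsilon,\delta)$, and let $b_i=\theta>0$ for all $i$. Then~\eqref{eq:network} has exactly one stable fixed point for each maximal clique $\sigma$ of $G$, and no others. This fixed point has support $\sigma$, with
$$x_i^*=\dfrac{\theta}{(1-\varepsilon)|\sigma|+\varepsilon} \quad\text{for } i\in\sigma.$$
\end{theorem}

\noindent After proving these theorems, we show that the stability of $x^*$ can be dropped from the hypotheses of Theorem~\ref{thm:antichain} (see Theorem~\ref{thm:minimal}).

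\section{Preliminaries}\label{sec:prelim}

This section introduces the energy function and credits the ideas we borrow. None of the results quoted here is assumed in the proofs.

\subsection{Notation}

Inequalities between vectors are meant coordinate by coordinate. We write $u=Wx+b$ for the vector of inputs at the state $x$, so that~\eqref{eq:network} reads
$$\dot x_i=[u_i]_+-x_i.$$
The right-hand side is globally Lipschitz, so trajectories are unique, continuously differentiable, and defined for all time. Since $\frac{d}{dt}(e^tx_i)=e^t[u_i]_+\geq 0$, a trajectory that starts in $\RR^n_{\geq0}$ stays there. For $\sigma\subseteq[n]$, we let $W_\sigma$ be the submatrix of $W$ with rows and columns in $\sigma$.

\subsection{The energy of a symmetric network}

For symmetric $W$, the {\it energy} of a state $x$ is
$$E(x)\od \tfrac12\, x^T(I-W)x-b^Tx.$$
The symmetry of $W$ gives
\begin{equation}\label{eq:gradient}
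\nabla E(x)=x-Wx-b=x-u.
\end{equation}
This is the Lyapunov function of Hahnloser, Seung and Slotine \cite{HS,HSS}. They used it to prove convergence of the dynamics, and used its convexity to exclude multiple attractors when $I-W$ is positive semidefinite. The fact that $E$ decreases along trajectories is taken from their work (see also \cite[proof of Theorem 3]{HeLi}), and Lemma~\ref{lemma:energy} is a standard consequence of it.

\subsection{Earlier work on nested supports}

The proof in \cite{CM} starts from the theory of permitted sets \cite{HSS,flex}, by which $I-W_\tau$ is positive definite whenever $\tau$ supports a stable fixed point. A theorem of \cite{encoding} then attaches a Euclidean simplex to $\tau$. The fixed point conditions are translated into statements about the circumcenters of this simplex and its faces, and these are shown to be incompatible by means of the parallel axis theorem and four geometric lemmas. Supports of size $0$ and $1$ are handled separately. We know of no other published proof.

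One could shorten that argument by combining the permitted set theorem with the uniqueness of fixed points in the positive definite subnetwork on $\tau$. This still requires the fixed point conditions and the eigenvalue criterion for stability. The latter, moreover, does not follow directly from linearization when a silent neuron has input exactly zero, a case that the theorem allows (see Remark~\ref{rem:examples}). By restricting $E$ to a single line, we avoid all of these steps.

Exclusion principles for nested supports are classical in other fields. They are known for stable equilibria in population genetics \cite{Kingman} and for evolutionarily stable strategies \cite{BC,VC}, and hence for strict local optima of a quadratic form on a simplex \cite{BSU}. Hong and Pego \cite{HP} proved one for Lotka--Volterra systems, together with the resulting Sperner bound. Our parabola argument is the orthant version of the classical fact about quadratic forms. Thus neither of our two ingredients is new; the contribution is the observation that together they prove the whole theorem.

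\section{An energy lemma}\label{sec:energy}

The dynamics enter the proof of Theorem~\ref{thm:antichain} only through the following lemma. It holds because any neuron that changes its firing rate does so in the direction of decreasing energy.

\begin{lemma}\label{lemma:energy}
Let $W$ be symmetric, and let $x^*$ be a stable fixed point of~\eqref{eq:network}. Then $E(z)>E(x^*)$ for all $z\neq x^*$ in $\RR^n_{\geq0}$ that are sufficiently close to $x^*$.
\end{lemma}

\begin{proof}
Consider the trajectory $x(t)\geq 0$ with $x(0)=z$. By~\eqref{eq:gradient},
$$\frac{dE}{dt}=\sum_{i=1}^n (x_i-u_i)\,\dot x_i.$$
If $\dot x_i>0$, then $[u_i]_+>x_i\geq0$, and so $u_i>x_i$. If $\dot x_i<0$, then $u_i\leq[u_i]_+<x_i$. Every term with $\dot x_i\neq0$ is therefore negative, so $dE/dt\leq 0$, with equality only at fixed points. When $z$ is close enough to $x^*$, the trajectory converges to $x^*\neq z$, so $z$ is not a fixed point. Hence $E(z)>\lim_{t\to\infty}E(x(t))=E(x^*)$.
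\end{proof}

\section{Proof of Theorems~\ref{thm:antichain} and~\ref{thm:cliques}}\label{sec:proofs}

Both proofs apply Lemma~\ref{lemma:energy} along a line, where $E$ is a polynomial of degree at most two in one variable.

\begin{proof}[Proof of Theorem~\ref{thm:antichain}]
Suppose $x^*\neq y^*$, and let
$$z(s)=y^*+s(x^*-y^*), \qquad f(s)=E(z(s)).$$
Clearly $z(s)\geq0$ for $0\leq s\leq1$. This remains true for small negative $s$, because the coordinates in $\supp(y^*)$ are positive at $s=0$, while all other coordinates vanish identically. By Lemma~\ref{lemma:energy} at $y^*$, the polynomial $f$ has a two-sided strict local minimum at $s=0$. Since its degree is at most two,
\begin{equation}\label{eq:parabola}
f(s)=f(0)+cs^2 \quad\text{with } c>0.
\end{equation}
Thus $E(z(s))<f(1)=E(x^*)$ for all $0\leq s<1$. For $s$ close to $1$, this contradicts Lemma~\ref{lemma:energy} at $x^*$.
\end{proof}

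For networks with binary synapses, we first construct the fixed points and then use Theorem~\ref{thm:antichain} to see that the list is complete.

\begin{proof}[Proof of Theorem~\ref{thm:cliques}]
Let $\sigma$ be a maximal clique, and put $m=|\sigma|$ and $a=\theta/((1-\varepsilon)m+\varepsilon)$. Let $x^*$ equal $a$ on $\sigma$ and $0$ elsewhere. Each $k\notin\sigma$ has a non-neighbor in $\sigma$, so the inputs at $x^*$ satisfy
\begin{align*}
u_i&=\theta-(1-\varepsilon)(m-1)a=a>0 && \text{for } i\in\sigma,\\
u_k&\leq\theta-(1-\varepsilon)(m-1)a-(1+\delta)a=-\delta a<0 && \text{for } k\notin\sigma.
\end{align*}
Hence $x^*$ is a fixed point, and the system is affine near $x^*$. Its matrix there is block triangular, with diagonal blocks $-I+W_\sigma=-\varepsilon I-(1-\varepsilon)11^T$ and $-I$, where $11^T$ is the all-ones matrix. Both blocks are negative definite, so all eigenvalues are negative and $x^*$ is stable.

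Conversely, let $y^*$ be any stable fixed point. Suppose that $i,j\in\supp(y^*)$ are distinct and non-adjacent, and let $v=e_i-e_j$ be the difference of the corresponding standard basis vectors. Then $y^*+sv\geq 0$ for small $|s|$, and the coefficient of $s^2$ in $E(y^*+sv)$ is
$$\tfrac12\,v^T(I-W)v=1+W_{ij}=-\delta<0.$$
This polynomial has no local minimum, contradicting Lemma~\ref{lemma:energy}. So $\supp(y^*)$ is a (possibly empty) clique, and lies in some maximal clique $\sigma$. By Theorem~\ref{thm:antichain}, $y^*$ is the fixed point constructed above for $\sigma$.
\end{proof}

In the proof of Theorem~\ref{thm:antichain}, the stability of $x^*$ was used only in the last sentence. Computing the slope of the parabola at $x^*$ lets us exclude unstable fixed points as well.

\begin{theorem}\label{thm:minimal}
Let $W$ be symmetric, and let $y^*$ be a stable fixed point of~\eqref{eq:network}. Then no other fixed point has its support contained in $\supp(y^*)$.
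\end{theorem}

\begin{proof}
Suppose $x^*\neq y^*$ is such a fixed point. Then~\eqref{eq:parabola} holds as before, so $f'(1)=2c>0$. On the other hand, let $u=Wx^*+b$. Since $x^*=[u]_+$, the gradient $g=\nabla E(x^*)=[u]_+-u$ is nonnegative and vanishes on $\supp(x^*)$. Therefore $f'(1)=g\cdot(x^*-y^*)=-g\cdot y^*\leq0$, a contradiction.
\end{proof}

Theorem~\ref{thm:minimal} is the symmetric case of a conjecture of Curto, Geneson and Morrison \cite{CGM}. Symmetry cannot be omitted, either here or in Theorem~\ref{thm:antichain}: Geneson \cite{Geneson} found a non-symmetric network on three neurons, with zero diagonal and uniform drive, in which both $\{2\}$ and $\{1,2,3\}$ support stable fixed points. We close with two remarks on the meaning of stability.

\begin{remark}
Some authors call a fixed point $y^*$ with support $\tau$ stable if all eigenvalues of $-I+W_\tau$ have negative real part \cite{Geneson}. Theorem~\ref{thm:minimal}, and hence Theorem~\ref{thm:antichain}, also holds with this definition. Indeed, $\nabla E(y^*)$ vanishes on $\tau$ and $v=x^*-y^*$ vanishes off $\tau$, so $f'(0)=0$. Also $c=\frac12v^T(I-W)v>0$, because $I-W_\tau$ is positive definite. This gives~\eqref{eq:parabola}, and the rest of the proof is unchanged.
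\end{remark}

\begin{remark}\label{rem:examples}
Since $[\;]_+$ is $1$-Lipschitz, any trajectory $x(t)$ and fixed point $x^*$ satisfy
$$\tfrac12\tfrac{d}{dt}\Vert x-x^*\Vert^2\leq(\Vert W\Vert-1)\Vert x-x^*\Vert^2,$$
where $\Vert W\Vert$ is the Euclidean operator norm. Consider two symmetric examples with zero diagonal and all $b_i=1$.

For $n=3$, $W_{12}=0$ and $W_{13}=W_{23}=-\frac12$, we have $\Vert W\Vert=1/\sqrt2$, so the fixed point $(1,1,0)$ is stable. The third neuron has input exactly zero, and the vector field is not differentiable there. Our proof covers such points without any change.

For $n=2$ and $W_{12}=-1$, we have $\Vert W\Vert=1$, so every point of the segment from $(1,0)$ to $(0,1)$ is a Lyapunov stable fixed point. The supports include $\{1\}$ and $\{1,2\}$. Asymptotic stability thus cannot be weakened to Lyapunov stability in Theorem~\ref{thm:antichain}.
\end{remark}

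\end{document}
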